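# Counting the Leaves and the Candidates of Single Crossing Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree on which pairwise distinct preferences over $m$ candidates are single-crossing is known to have at most $\binom m2+1$ nodes and maximum degree at most $m-1$. We ask how many leaves it can have. We prove that, for $m\ge3$, it has at most $\frac m2\log_2 m$ leaves. This bound is attained when $m$ is a power of two, and is always attained up to an additive $m/2$. We then ask how many candidates are needed to place distinct single-crossing preferences on a prescribed tree. For $3\le\Delta<n$, the worst case over trees with $n$ nodes and maximum degree at most $\Delta$ is $\Theta(n/\log(2n/\Delta))$. For each tree with $n$ nodes and $\ell\ge 2$ leaves, the answer is $\ell+\sqrt n$ up to a factor $O(\log\ell)$. As an application, we show that eliciting distinct preferences on a known tree with random access has worst-case query complexity $\Theta(m^2\log m)$.

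## 1 Introduction

Majority voting may produce cycles, and a standard remedy is to restrict the preferences that voters can hold together. In a *single-crossing* profile [Mir71], the voters stand on a line, and the opinion on any two candidates changes at most once along it. The line can be replaced by a tree without losing transitivity of the strict majority relation [Dem12, Kun15, CPS15]. Dey [Dey16] studied the sub-profiles of such profiles, called *weakly single-crossing on trees*, and gave algorithms to recognize and elicit them.

A society on a line has two extremes, while a society on a tree has one for each leaf. Indeed, when the preferences are distinct, the leaves are exactly the voters who disagree with everybody else about some pair of candidates. The number of leaves thus measures how much is gained by passing from lines to trees.

### 1.1 Motivation and Contribution

Dey's elicitation algorithm rests on two facts about a tree of distinct preferences over $m$ candidates: it has at most $\binom m2+1$ nodes, and its degrees are at most $m-1$. The first bound is attained by a path and the second by a star. Together they leave room for $\Theta(m^2)$ leaves. Figure 1 shows that a tree can have more leaves than the largest star.

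```
bacd                   cabd
     \                /
      abcd ------ acbd
     /                \
abdc                   acdb
```

*Figure 1: A single-crossing tree with four candidates and four leaves.*

Our results are as follows. All logarithms have base two.

- For $m\ge3$, a single-crossing tree of distinct preferences has at most $\frac m2\log m$ leaves [Theorem 2]. The bound is exact for powers of two and is always within $m/2$ of the truth [Theorem 3]. It also bounds the number of lone dissenters in a weakly single-crossing profile on trees [Corollary 1].
- Let $\mu(\mathcal T)$ be the least number of candidates that allows distinct single-crossing preferences on a tree $\mathcal T$. If $\mathcal T$ has $n\ge2$ nodes and $\ell$ leaves, then $\mu(\mathcal T)$ is $\Omega(\ell/\log\ell+\sqrt n)$ and $O(\ell+\sqrt n)$ [Theorem 4].
- For $3\le\Delta<n$, the largest value of $\mu$ on trees with $n$ nodes and maximum degree at most $\Delta$ is $\Theta(n/\log(2n/\Delta))$ [Theorems 5 and 6]. Almost every labeled tree needs $\Theta(n/\log n)$ candidates [Corollary 3].
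- Distinct preferences on a known tree can be elicited with $O(m^2\log m)$ random-access queries, which is optimal already for paths [Theorem 7]. The upper bound of [Dey16], which needs none of these assumptions, can be of order $m^3\log m$ on such profiles.

The leaf bound comes from showing that entropy is superadditive over the branches of a single-crossing tree [Theorem 1]. Each leaf costs two bits, and only $m\log m$ bits are available.

## 2 Related Work

Clearwater, Puppe and Slinko [CPS14] proved that $n$ candidates suffice for every tree with $n$ nodes, and that this is best possible in general. Theorems 4–6 refine their result. Puppe and Slinko [PS19] showed that every median graph arises from a Condorcet domain. We know of no earlier work on the maximum number of leaves.

The closest results are geometric. Consider the graphs of $m$ continuous functions on $\mathbb R$, any two meeting at most once and no three sharing a point. They define a single-crossing path, to which each tangency attaches a leaf. Pach and Sharir [PS91] showed that the maximum number of tangencies is $\Theta(m\log m)$. Ackerman and Keszegh [AK26] give the upper bound $m\log m$ and describe a construction with $\frac m2\log m$ tangencies for powers of two. Theorem 3 is that construction in the language of preferences. Our upper bound holds for all trees, and also closes this factor-two gap [Corollary 2]. For general trees, the best bound we could extract from the literature is $O(m^{3/2})$, by walking around the tree and applying the pseudo-circle bound of Janzer, Janzer, Methuku and Tardos [JJMT24].

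We use the entropy of partial orders of Kahn and Kim [KK95], in the interval form of Cardinal et al. [CFJ+13]. Lemma 3 is a case of the entropy splitting theorem of Csiszár et al. [CKL+90]. Körner, Simonyi and Tuza [KST92] characterized when graph entropy is additive. Exact decompositions into inversion sets are studied in [DDM+11, Kat11]. In our setting, the union of the inversion sets need not be an inversion set.

Our proof also uses an inequality for sequences of boxes [Lemma 5]. It is a continuous form of the bound that Gowers and Long [GL16, Conjecture 1.8] conjectured for a problem of Loh [Loh15], and it gives that bound when applied to grid cells in dimension three. The passage to boxes is due to Gowers and Long, and Wagner [Wag16] settled the case of colorings without rainbow triangles. We use the inequality as a tool and claim no priority for it. Having no published proof to cite, we prove it in full.

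## 3 Preliminaries

We write $[k]=\{1,\dots,k\}$. Let $\mathcal C$ be a set of $m$ candidates. A *preference* $\succ$ is a strict linear order on $\mathcal C$, viewed as a set of ordered pairs. Suppose that each node $v$ of a tree is a voter with preference $\succ_v$. A pair of candidates *switches* on an edge if the two ends of the edge order it differently.

**Definition 1 (Realization).** A profile is *single-crossing on* a tree $\mathcal T$ if every pair of candidates switches on at most one edge. It is a *realization* of $\mathcal T$ if, in addition, its preferences are pairwise distinct. A profile is *weakly single-crossing on trees* if it is a sub-profile of a profile that is single-crossing on some tree.

A single-crossing profile is a realization exactly when some pair switches on each edge. This gives the bound of $\binom m2$ on the number of edges.

### 3.1 Problem Formulation

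**Problem Definition 1.** How many leaves can a tree with a realization over $m$ candidates have?

**Problem Definition 2.** Given a tree $\mathcal T$, what is the least number $\mu(\mathcal T)$ of candidates over which it has a realization?

### 3.2 Inversion Sets and Entropy

Fix a preference $\succ$. For $A\subseteq{\succ}$, let $\overline A={\succ}\setminus A$, and let $A^+$ be the transitive closure of $A$. We call $A$ an *inversion set* of $\succ$ if both $A$ and $\overline A$ are transitive. For any preference $\succ'$, the set ${\succ}\setminus{\succ'}$ is an inversion set of $\succ$. Part (a) below is classical [GR63].

**Lemma 1.** *Let each of $X$ and $Y$ be a union of inversion sets of $\succ$.*

*(a) The set $X^+$ is an inversion set.*

*(b) If $X\cap Y=\emptyset$, then $X^+\cap Y^+=\emptyset$.*

*Proof.* (a) Let $x\succ y\succ z$ and $(x,z)\in X^+$. We must show that $(x,y)$ or $(y,z)$ is in $X^+$. Take $x=x_0,\dots,x_t=z$ with consecutive pairs in $X$. If $y$ is one of the $x_i$, we are done. Otherwise $x_i\succ y\succ x_{i+1}$ for some $i$. An inversion set containing $(x_i,x_{i+1})$ contains $(x_i,y)$ or $(y,x_{i+1})$, and the claim follows.

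(b) Let $B$ be one of the inversion sets whose union is $Y$. The transitive set $\overline B$ contains $X$, and hence $X^+$. Thus $Y\subseteq\overline{X^+}$. The latter set is transitive by (a), so it contains $Y^+$. ∎

Let $R$ be an acyclic relation on a finite set. A *layout* of $R$ assigns to each element $x$ an interval $[\mathrm{lo}(x),\mathrm{hi}(x)]\subseteq[0,1]$ of positive length $u(x)$, such that $\mathrm{hi}(x)\le\mathrm{lo}(y)$ whenever $(x,y)\in R$. An *$R$-path* is a nonempty sequence of elements whose consecutive pairs lie in $R$. Its *weight* is the sum of $u$ over its elements.

A positive vector $u$ is the length vector of a layout if and only if every $R$-path has weight at most $1$. For sufficiency, let $\mathrm{hi}(x)$ be the largest weight of an $R$-path ending at $x$.

**Definition 2 (Entropy).** The *entropy* $H(R)$ is the minimum of $\sum_x\log(1/u(x))$ over all layouts of $R$.

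The minimum exists, since we are maximizing $\prod_x u(x)$ over a compact polytope that contains a positive vector. The definition and the AM–GM inequality give the following.

**Observation 1.** *If $R\subseteq R'$, then $H(R)\le H(R')$. A linear order on $m$ elements has entropy $m\log m$. If $R$ contains $t$ pairs, no two sharing an element, then $H(R)\ge2t$.*

## 4 Number of Leaves

In this section we answer the first question. To each branch of a rooted tree we attach the transitive closure of the pairs that switch in it. We show that its entropy is at least the total entropy of its sub-branches. We start with the optimality conditions for layouts.

**Lemma 2.** *Let $F$ be a differentiable function of positive vectors, and let $u$ maximize $F$ among the length vectors of layouts of $R$. Suppose that at this point $\partial F/\partial u(x)=\kappa\,p(x)/u(x)$ for all $x$, where $\kappa>0$ and $p$ is a probability vector. Then there is a random $R$-path $S$, always of weight $1$, with $\Pr[x\in S]=p(x)/u(x)$ for all $x$.*

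*Proof.* The path constraints are linear and $u$ is positive. So the Karush–Kuhn–Tucker conditions give numbers $\nu_S\ge0$, supported on paths of weight $1$, with $\sum_{S\ni x}\nu_S=p(x)/u(x)$. Multiplying by $u(x)$ and summing over $x$ gives $\sum_S\nu_S=1$. ∎

**Lemma 3** ([CKL+90])**.** *Every inversion set $A$ satisfies $H(A)+H(\overline A)\le m\log m$.*

*Proof.* Apply Lemma 2 to an optimal layout of $A$, with $F=\sum_x\log u(x)$ and $p$ uniform. We get a random $A$-path that contains $x$ with probability $u'(x)=1/(m\,u(x))$. By transitivity, an $A$-path and an $\overline A$-path share at most one element. So $u'$ sums to at most $1$ on every $\overline A$-path, and
$$H(\overline A)\le\sum_x\log(m\,u(x))=m\log m-H(A).$$
∎

To handle several inversion sets at once, we use one coordinate for each. Let $k\ge2$, and consider a sequence of boxes
$$Q_a=\prod_{i=1}^k[\mathrm{lo}_i(a),\mathrm{hi}_i(a)]\subseteq[0,1]^k,\qquad a\in[N],$$
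with side lengths $u_i(a)$. A pair $(a,b)$ with $a<b$ has *color $i$* if $\mathrm{lo}_i(b)<\mathrm{hi}_i(a)$. The sequence is *admissible* if no pair has two colors.

Let $R_i$ be the set of pairs that have a color other than $i$. In an admissible sequence of boxes of positive volume, the $i$-th sides form a layout of $R_i$.

**Lemma 4.** *Consider an admissible sequence of boxes of positive volume. For each $i\in[k]$, let $S_i$ be an $R_i$-path with $\sum_{a\in S_i}u_i(a)=1$. Then $S_1,\dots,S_k$ have a common element.*

*Proof.* The $i$-th sides of the elements of $S_i$ tile $[0,1]$ in increasing order. Put
$$f_i(a)=\sum_{s\in S_i,\ s<a}u_i(s),$$
so that $\mathrm{lo}_i(s)=f_i(s)$ for $s\in S_i$. Call an index $a$ *ahead* if $\mathrm{lo}_i(a)\ge f_i(a)$ for every $i$. The index $1$ is ahead. Let $a$ be the largest index that is ahead, and suppose that $a\notin S_i$ for some $i$.

Since $f_i(a)\le\mathrm{lo}_i(a)<1$, the path $S_i$ has an element after $a$. Let $b$ be the first one. Then $\mathrm{lo}_i(b)=f_i(a)<\mathrm{hi}_i(a)$, so $(a,b)$ has color $i$.

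As $b$ is not ahead, $\mathrm{lo}_j(b)<f_j(b)$ for some $j$, and necessarily $j\ne i$. Choose $z\in S_j$ with
$$\mathrm{lo}_j(z)\le\mathrm{lo}_j(b)<\mathrm{hi}_j(z).\tag{1}$$
Then $f_j(z)<f_j(b)$. Thus $z<b$, and $(z,b)$ has color $j$.

The pair $(a,b)$ does not have color $j$, so $\mathrm{hi}_j(a)\le\mathrm{lo}_j(b)<\mathrm{hi}_j(z)$. This rules out $z=a$. It also rules out $z<a$, which would give $\mathrm{hi}_j(z)\le f_j(a)\le\mathrm{lo}_j(a)$. Hence $a<z<b$.

The pair $(z,b)$ does not have color $i$, so $\mathrm{lo}_i(z)<\mathrm{hi}_i(z)\le\mathrm{lo}_i(b)$. In particular $\mathrm{lo}_i(b)>0$, and $b$ has a predecessor $s$ on $S_i$. We have $s<a$ and $\mathrm{hi}_i(s)=\mathrm{lo}_i(b)>\mathrm{lo}_i(z)$. So $(s,z)$ has color $i$, and no other color. For every $h\ne i$ we obtain
$$\mathrm{hi}_h(s)\le\mathrm{lo}_h(z)\le\mathrm{lo}_h(b).$$
The second inequality holds by (1) if $h=j$, and otherwise because $(z,b)$ does not have color $h$. Thus $(s,b)\notin R_i$, although $s$ and $b$ are consecutive on $S_i$. This contradiction shows that $a$ lies on every $S_i$. ∎

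**Lemma 5.** *Every admissible sequence satisfies $\sum_a\mathrm{vol}(Q_a)^{1/(k-1)}\le1$.*

*Proof.* The admissible sequences of $N$ possibly degenerate boxes form a compact set. Take one that maximizes the sum, and let $\lambda>0$ be its value. Discard the boxes of volume zero. The remaining sequence is optimal for its own length, because any admissible sequence can be padded at the end with copies of the point $(1,\dots,1)$. Put
$$p(a)=\mathrm{vol}(Q_a)^{1/(k-1)}/\lambda .$$

Fix $i$, and replace the $i$-th sides by any layout of $R_i$. The sequence stays admissible: pairs in $R_i$ do not receive color $i$, and the other pairs can have only color $i$. So $u_i$ maximizes the sum among layouts of $R_i$. The derivative of the sum with respect to $u_i(a)$ is $\frac{\lambda}{k-1}\,p(a)/u_i(a)$. Lemma 2 now gives a random $R_i$-path $S_i$ of weight $1$ with $\Pr[a\in S_i]=p(a)/u_i(a)$.

Choose $S_1,\dots,S_k$ independently. By Lemma 4,
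$$1\le\mathbb E\,|S_1\cap\dots\cap S_k|=\sum_a\frac{p(a)^k}{\mathrm{vol}(Q_a)}=\sum_a\frac{p(a)}{\lambda^{k-1}}=\frac1{\lambda^{k-1}}.$$
Hence $\lambda\le1$. ∎

We can now prove superadditivity.

**Theorem 1.** *Let $A_1,\dots,A_r$ and $B$ be inversion sets of one preference. If the $A_i$ are pairwise disjoint subsets of $B$, then $\sum_{i=1}^rH(A_i)\le H(B)$.*

*Proof.* We may assume $r\ge1$. Take optimal layouts of $\overline{A_1},\dots,\overline{A_r},B$. For a candidate $x$, let $Q_x\subseteq[0,1]^{r+1}$ be the product of its intervals in these layouts. List the boxes in the order of the given preference.

A pair of color $i\le r$ lies in $A_i$, and a pair of color $r+1$ lies in $\overline B$. These sets are pairwise disjoint, so the sequence is admissible. Lemma 5 and the AM–GM inequality give $\prod_x\mathrm{vol}(Q_x)^{1/r}\le m^{-m}$, that is,
$$H(B)+\sum_{i=1}^rH(\overline{A_i})\ge r\,m\log m .$$
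By Lemma 3, $H(\overline{A_i})\le m\log m-H(A_i)$ for each $i$, and the theorem follows. ∎

**Theorem 2.** *Let a rooted tree $\mathcal T$ have a realization over $m$ candidates. Then at most $\frac m2\log m$ nodes other than the root are leaves. If $m\ge3$, then $\mathcal T$ has at most $\frac m2\log m$ leaves in all.*

*Proof.* For a node $v$, let $\mathcal T_v$ be the subtree formed by $v$ and its descendants. Let $\ell_v$ be the number of leaves strictly below $v$. Put
$$X_v=\bigcup_{z\in\mathcal T_v}({\succ_v}\setminus{\succ_z}).$$
These are the pairs that switch on an edge of $\mathcal T_v$, oriented as in $\succ_v$. We prove, from the leaves upward, that
$$H(X_v^+)\ge2\ell_v.\tag{2}$$

This is trivial if $v$ has no children. Otherwise, for each child $w$ of $v$, put
$$Y_w=\bigcup_{z\in\mathcal T_w}({\succ_v}\setminus{\succ_z}).\tag{3}$$
These are the pairs that switch on $vw$ or on an edge of $\mathcal T_w$. By the single-crossing property, the sets $Y_w$ partition $X_v$. By Lemma 1, the sets $Y_w^+$ are pairwise disjoint inversion sets of $\succ_v$, contained in the inversion set $X_v^+$. Theorem 1 gives
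$$H(X_v^+)\ge\sum_wH(Y_w^+).$$

If $w$ is a leaf, then $Y_w\ne\emptyset$ because ${\succ_w}\ne{\succ_v}$. So $H(Y_w^+)\ge2$ by Observation 1.

Suppose that $w$ is not a leaf. A pair that switches inside $\mathcal T_w$ does not switch on $vw$, so it has the same orientation in $\succ_v$ and $\succ_w$. Hence $X_w\subseteq Y_w$, and $H(Y_w^+)\ge H(X_w^+)\ge2\ell_w$. Summing over the children proves (2).

Since $X_v^+\subseteq{\succ_v}$, the left side of (2) is at most $m\log m$. Taking $v$ to be the root proves the first statement. If $\mathcal T$ has an inner node, the second statement follows by making it the root. Otherwise $\mathcal T$ has at most two nodes, and $2\le\frac m2\log m$ for $m\ge3$. ∎

We next show that the bound is tight, following [PS91, AK26]. In a realization of a path, call a pair *tangent* if it never switches and is adjacent in at least one preference. For each tangent pair, choose a node where it is adjacent, and attach a new leaf whose preference differs only in that pair. The result is a realization with one new leaf per tangent pair.

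**Theorem 3.** *For every $m\ge2$, some tree with a realization over $m$ candidates has at least $\frac m2\log m-\frac{m-1}2$ leaves. If $m$ is a power of two, some such tree has at least $\frac m2\log m$ leaves.*

*Proof.* Let $t(m)$ be the largest number of tangent pairs in a realization of a path, so that $t(1)=0$. Split the candidates into sets $U$ and $W$ of sizes $a=\lceil m/2\rceil$ and $b=\lfloor m/2\rfloor$. Keeping $U$ above $W$, run an optimal path on $U$ and then one on $W$. Write the last preference as
$$x_1\succ\dots\succ x_a\succ y_1\succ\dots\succ y_b .$$
Append $x_1\succ y_1\succ x_2\succ y_2\succ\cdots$, unless it is the same preference. This step switches only pairs between $U$ and $W$, and all pairs $\{x_i,y_i\}$ are tangent. Hence
$$t(m)\ge t(a)+t(b)+b.$$

For powers of two this gives $t(m)\ge\frac m2\log m$. In general, convexity gives $a\log a+b\log b\ge m\log m-m$. So by induction,
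$$t(m)\ge\frac{m\log m-m}2-\frac{m-2}2+\frac{m-1}2=\frac m2\log m-\frac{m-1}2.$$
∎

Call a voter a *lone dissenter* if, for some candidates $x$ and $y$, she is the only voter who prefers $x$ to $y$. Every leaf of a realization is a lone dissenter, so Theorem 3 shows that the next bound is tight in the same sense.

**Corollary 1.** *A weakly single-crossing profile on trees over $m\ge3$ candidates has at most $\frac m2\log m$ lone dissenters.*

*Proof.* Extend the profile to one that is single-crossing on a tree. Contract the edges on which nothing switches, and keep the smallest subtree containing all the original preferences. If it has one node, there is at most one lone dissenter.

Otherwise, every leaf is the preference of an original voter. An inner node lies on a path between two leaves, and agrees with at least one of them on each pair. So the lone dissenters occupy distinct leaves, and Theorem 2 applies. ∎

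**Corollary 2.** *Consider the graphs of $m$ continuous functions $\mathbb R\to\mathbb R$, any two with at most one common point and no three with a common point. They have at most $\frac m2\log m$ tangencies.*

*Proof.* Vertical lines through the intersection points cut the plane into slabs. After repetitions are removed, the vertical orders in the slabs form a realization of a path. Two touching curves form a tangent pair. Attach the corresponding leaves, root the tree on the path, and apply Theorem 2. ∎

## 5 Number of Candidates

In this section we turn to the second question. We first determine $\mu(\mathcal T)$ for every tree up to a logarithmic factor. We then determine its worst case for a given size and degree up to a constant factor.

**Theorem 4.** *Every tree $\mathcal T$ with $n\ge2$ nodes and $\ell$ leaves satisfies*
$$\max\left\{\sqrt{2(n-1)},\ \frac{2\ell}{\log(2\ell)}\right\}\le\mu(\mathcal T)\le2\ell+2\sqrt n .$$

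*Proof.* The first lower bound follows from $n-1\le\binom m2$. The second follows from Theorem 2 when $m\ge3$, and is immediate when $m=2$.

For the upper bound, root $\mathcal T$ at a leaf and let $q=\lceil\sqrt n\rceil$. The nodes of degree other than two divide $\mathcal T$ into at most $2\ell-3$ paths. Cut these into segments $P_1,\dots,P_r$ of at most $q$ edges each, where $r\le2\ell-3+\sqrt n$. Number the segments so that indices increase away from the root. We use the candidates $x_1,\dots,x_r$ and $z_1,\dots,z_q$, which number at most $2\ell+2\sqrt n$.

Fix a node $v$. Call a segment *unused*, *partial* or *complete* if the path from the root to $v$ contains none, some but not all, or all of its edges, respectively. At most one segment is partial. The preference of $v$ lists, in order:

1. the candidates $x_i$ of the unused segments, by decreasing index;
2. the candidates $z_1,\dots,z_q$, with $x_i$ inserted just after $z_t$ if $P_i$ is partial with $t$ edges used;
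3. the candidates $x_i$ of the complete segments, by decreasing index.

The candidates $z_t$ never change their relative order. The pair $\{x_i,z_t\}$ switches exactly on edge number $\min\{t,|P_i|\}$ of $P_i$, where $|P_i|$ counts edges. In particular, some pair switches on every edge.

Finally, let $i<j$. If $P_j$ lies below $P_i$, then $x_j$ is always preferred to $x_i$. Otherwise no path from the root uses edges of both segments, and $\{x_i,x_j\}$ switches exactly on the first edge of $P_j$. So we have a realization. ∎

The logarithmic gap cannot be closed in terms of $n$ and $\ell$ up to constant factors. Stars need $\ell+1$ candidates, whereas the next theorem shows that complete binary trees need only $O(\ell/\log\ell)$.

**Theorem 5.** *Every tree $\mathcal T$ with $n\ge2$ nodes and maximum degree at most $\Delta<n$ satisfies $\mu(\mathcal T)\le32n/\log(2n/\Delta)$.*

*Proof.* Put $L=\log(2n/\Delta)$. Let $m$ be the least power of two with $m\ge16n/L$, and let $J=\lfloor\log(m/(2\Delta))\rfloor$. Since $L\le2\cdot2^{L/2}$, we have
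$$\frac m{2\Delta}\ge\frac{4\cdot2^L}{L}\ge2\cdot2^{L/2}.$$
Hence $J>L/2$ and $Jm/8>n$.

The candidates are $1,\dots,m$. A *block of level $j$* is one of the $m/2^j$ dyadic intervals of $2^j$ candidates.

*Cutting the tree.* Root $\mathcal T$ anywhere. A *branch* of the current tree consists of an edge, called its *top edge*, and all remaining edges below it. We remove branches in phases $j=J,J-1,\dots,1$. In phase $j$, put $s=2^{j-1}$. Repeat the following while edges remain and at least $\Delta$ blocks of level $j$ are unassigned.

- If some branch has at least $s$ edges, remove an inclusion-minimal such branch. It has $b\le1+(\Delta-1)(s-1)\le s\Delta$ edges. Assign to it $\lceil b/s\rceil\le\Delta$ new blocks of level $j$.
- Otherwise, remove all the branches at the root, of which there are at most $\Delta$. Assign one new block of level $j$ to each. No edges remain.

Level $j$ has $m/(2s)$ blocks, and $\Delta\le m/(4s)$. So if edges remain after phase $j$, that phase assigned more than $m/(4s)$ blocks, all by the first rule. This rule removes at least $s/2$ edges per block, so the phase removed at least $m/8$ edges. As $Jm/8>n$, all edges are eventually removed.

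Call the removed branches *pieces*. Give each edge of a piece from phase $j$ its own *slot* $(B,i)$, where $B$ is a block assigned to the piece and $i\in[2^{j-1}]$.

*Defining the preferences.* For a node $v$, we order the blocks recursively, starting from singletons. Suppose that the two halves of a block $B$ have been ordered as $x_1,\dots,x_s$ and $y_1,\dots,y_s$.

- If $B$ is unassigned, or $v$ is not below the top edge of the piece of $B$, order $B$ as $x_1,\dots,x_s,y_1,\dots,y_s$.
- Otherwise, start from $x_1,y_1,\dots,x_s,y_s$. Exchange $x_i$ and $y_i$ whenever the slot $(B,i)$ belongs to an edge on the path from the root to $v$.

The resulting order on $[m]$ is $\succ_v$. The pattern by which a block merges its halves changes only across edges of its own piece.

*Verification.* Take two candidates, and let $B$ be the block that has one of them in each half. If $B$ is unassigned, they never switch. Otherwise let $e$ be the top edge of the piece of $B$. At nodes not below $e$, the candidate from the first half is preferred.

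The pieces of proper sub-blocks of $B$ were removed in later phases, so they have no edge below $e$. Hence the orders on the two halves of $B$ are the same at all nodes below $e$. Let our candidates be $x_i$ and $y_h$ in these orders. If $i<h$, they never switch. If $i>h$, they switch exactly on $e$. If $i=h$, they switch exactly on the edge with slot $(B,i)$, if there is one.

So the profile is single-crossing on $\mathcal T$. Since every edge has a slot, it is a realization. ∎

For the matching lower bound, we apply Theorem 1 to short intervals of candidates.

**Theorem 6.** *For all integers $3\le\Delta<n$, some tree $\mathcal T$ with $n$ nodes and maximum degree at most $\Delta$ satisfies*
$$\mu(\mathcal T)\ge\frac{n-1}{8\log(2n/\Delta)}.$$

*Proof.* It suffices to find such a tree with at most $n$ nodes, since extending a leaf by a path cannot decrease $\mu$.

**Case I:** *$\Delta\le\sqrt n$.* Take a tree with $n-1$ or $n$ nodes, all of degree one or three. It has at least $n/2$ leaves. Theorem 4 gives $\mu(\mathcal T)\ge n/\log(2n)$, and $\log(2n)\le2\log(2n/\Delta)$.

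**Case II:** *$\Delta>\sqrt n$.* Let $k=\lfloor(n-1)/\Delta\rfloor$, so that $1\le k<\Delta$ and $\Delta k\ge(n-1)/2$. Take a root with $\Delta$ children, each having $k-1$ leaf children. Consider a realization over $m$ candidates, numbered in the order of the root's preference. For each child $w$ of the root, let $A_w=Y_w^+$, with $Y_w$ as in (3). These are pairwise disjoint inversion sets of the root's preference.

Two distinct preferences disagree on some pair that is adjacent in the first one. So the $k$ edges at $w$ switch $k$ distinct pairs that are adjacent in $\succ_w$. These pairs belong to $A_w$ when oriented as at the root, and each candidate is in at most two of them. Thus any set of candidates that meets every pair of $A_w$ has size at least $k/2$.

Call a pair $(x,y)$ *short* if $|x-y|\le k$. Let $M_w$ be a maximal family of short pairs of $A_w$, no two sharing a candidate. We claim that $|M_w|\ge k/4$. Otherwise, the set $Z$ of candidates covered by $M_w$ has size less than $k/2$. Consecutive candidates of $[m]\setminus Z$ then form a short pair, which lies in $\overline{A_w}$ by maximality. Since $\overline{A_w}$ is transitive, $Z$ meets every pair of $A_w$, a contradiction.

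Now cut $[m]$ into intervals after each position congruent to $\theta$ modulo $2k$. For a uniformly random $\theta$, a short pair is separated with probability at most $1/2$. So for some $\theta$, at least $\Delta k/8$ pairs of $\bigcup_wM_w$ are not separated.

On each interval $I$, the restrictions of the sets $A_w$ are pairwise disjoint inversion sets. By Theorem 1, their entropies sum to at most $|I|\log|I|\le|I|\log(2k)$. Summing over the intervals and using Observation 1, we get $\Delta k/4\le m\log(2k)$. The result follows. ∎

**Corollary 3.** *Fix $\varepsilon>0$. A tree with $n$ nodes, at least $\varepsilon n$ leaves and maximum degree at most $n^{1-\varepsilon}$ has $\mu(\mathcal T)=\Theta(n/\log n)$. The same conclusion holds for a uniformly random labeled tree, with probability tending to one.*

*Proof.* Combine Theorems 4 and 5. With probability tending to one, a random labeled tree has $(1/e+o(1))n$ leaves and maximum degree $O(\log n)$ [Moo70]. ∎

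## 6 Elicitation on a Known Tree

In this section we apply the leaf bound to preference elicitation. A *query* asks one voter to compare two candidates. We assume that the tree and the position of each voter in it are known, and that voters can be queried in any order.

Dey [Dey16] proved a lower bound of $\Omega(mn)$ in this model, using a star on which almost all voters agree. We show that such a bound requires repeated preferences once $n$ is much larger than $m\log m$. The algorithm combines insertion sort and binary search, which Dey and Misra [DM16] used for paths.

**Theorem 7.** *A profile that is single-crossing on a known tree with $n\ge2$ nodes and $\ell$ leaves can be elicited with $O(m\ell+m^2\log n)$ random-access queries. If the preferences are distinct, this is $O(m^2\log m)$. In the worst case, $\Omega(m^2\log m)$ queries are necessary even for distinct preferences on a known path.*

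*Proof.* We first elicit the leaves in depth-first order. The first leaf takes at most $\binom m2$ queries. For each later leaf, run insertion sort starting from the preference of the previous leaf. This takes at most $m-1$ queries, plus one for each pair on which the two leaves disagree. The paths between successive leaves cover each edge at most twice, so each pair is charged at most twice. All the leaves therefore cost $O(m\ell+m^2)$ queries.

Now consider a pair of candidates. If all leaves agree on it, then so do all voters, since every node lies on a path between two leaves. Otherwise, binary search between two disagreeing leaves finds the edge on which the pair switches, using $O(\log n)$ queries. That edge determines every voter's opinion on the pair. This proves the first bound. The second follows from Theorem 2 and $n\le\binom m2+1$.

For the lower bound, let $q=\lfloor m/2\rfloor$ and start from
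$$x_q\succ\dots\succ x_1\succ y_1\succ\dots\succ y_q,$$
with any remaining candidate last. In round $h=1,\dots,q$, exchange the $h$ pairs $\{x_i,y_j\}$ with $i+j=h+1$, one at a time. These pairs are disjoint, and each is adjacent at the start of the round, so they can be exchanged in any order. We obtain $\prod_{h=1}^qh!=2^{\Omega(m^2\log m)}$ realizations of the same path. A binary decision tree that distinguishes them has depth $\Omega(m^2\log m)$. ∎

## 7 Conclusion and Future Work

We have added a third restriction on single-crossing trees of distinct preferences to the known ones on size and degree. For $m\ge3$, such a tree has at most $\frac m2\log m$ leaves, and for powers of two a path with pendant leaves is already extremal. The entropy inequality behind this bound also gave tight worst-case bounds on the number of candidates and on the cost of elicitation.

We have not determined the exact maximum number of leaves when $m$ is not a power of two. It also remains open whether $\mu(\mathcal T)$ can be computed, or approximated within a constant factor, in polynomial time.
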